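\documentclass{article}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{A Short Proof of Feedback Stabilization for the Tank-Liquid System with Surface Tension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the stabilization theorem of Karafyllis, Vokos and Krstic for a tank whose liquid obeys the viscous Saint-Venant equations with surface tension, right contact angles and no wall friction. The theorem concerns classical closed-loop solutions that start in a sublevel set of a Control Lyapunov Functional (CLF), at a level below an explicit threshold. Under a restriction on the gains, these solutions remain in the set, do not spill, and converge exponentially. The proof consists of a bound on the liquid level, one local energy balance, and a Cauchy--Schwarz estimate which produces the gain restriction directly. The hypotheses and the conclusion are those of the original theorem.
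\end{abstract}

\section{Introduction}

The Saint-Venant equations describe a thin layer of liquid through its level and its velocity. When the layer is carried in a tank, they lead to a control problem with one input and a state constraint. The acceleration of the tank must bring the tank to a given position and the liquid to rest, while the level stays below the top of the walls.

For the nonlinear viscous model, Karafyllis and Krstic \cite{KK} solved this problem with a CLF whose low sublevel sets contain no spilling states. Karafyllis, Vokos and Krstic then treated output feedback in \cite{output}, wall friction in \cite{friction} and surface tension in \cite{KVK}. These results are reviewed in \cite{review}. Boundary feedback for the linearized viscous equations is studied in \cite{HL}.

The CLF of these works comes from the theory of compressible flow. It contains the kinetic energy of an effective velocity, as does the Bresch--Desjardins entropy (see \cite{BDL} for capillary fluids). Up to a factor, its kinetic part is that of the $\kappa$-entropy of Bresch, Desjardins and Zatorska \cite{BDZ}. We borrow two devices from \cite{BDZ}: a completion of the square in the kinetic energy, and a parabolic form of the mass equation, which is credited there to Haspot.

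In this paper we reprove Theorem 1 of \cite{KVK}, for the same classical solutions, initial states and gains. The only earlier proof that we know is the original one. It rests on five lemmas, and each of them, like the final invariance argument, refers to \cite{friction} for part of the work. We keep the CLF, since the theorem asserts the invariance of its sublevel sets. We also keep the level estimates and the use of Wirtinger's inequality from \cite{KK,friction,KVK}, although we quote no result of those papers. The simplification has three sources.
\begin{enumerate}
\item In \cite{KVK}, two energies are differentiated separately, with the capillary force in divergence form. Here gravity and capillarity form a single pressure $p$, and the mass equation becomes a heat equation driven by the quantity $j$ whose integral the controller measures. The exchange between kinetic and potential energy is then the exact derivative $(jp)_x$, and no computation with the curvature is needed.
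\item We never expand the square of the feedback. We solve the feedback law for the one variable that enters the derivative of the CLF with the wrong sign. It is a sum of three terms controlled by the dissipation, so the Cauchy--Schwarz inequality gives the gain restriction, with no cross terms and no weights to tune.
\item All estimates are made for levels in one fixed interval, on which the CLF is comparable to the squared norm by compactness. This removes the state-dependent comparison functions of Lemmas 3 and 4 of \cite{KVK}, the state-dependent coefficient in Lemma 5, and the auxiliary sublevel set in the final argument.
\end{enumerate}
We also justify the vanishing of the boundary terms. This needs a short argument, because the second derivative of the level is not assumed to be bounded near the walls.

Section \ref{sec:problem} recalls the model, and Section \ref{sec:law} introduces the CLF and states the theorem. The whole proof is in Section \ref{sec:proofs}. Section \ref{sec:end} comments on its scope.

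\subsection*{Notation}
\begin{itemize}
\item[$*$] Subscripts $t$ and $x$ denote derivatives, $h[t]$ is the profile $x\mapsto h(t,x)$, and $\mathbb{R}_+=[0,\infty)$. Constants are identified with constant functions.
\item[$*$] The norms of $L^1(0,L)$ and $L^2(0,L)$ are $\|\cdot\|_1$ and $\|\cdot\|_2$. Wirtinger's inequality is the bound $\|v\|_2\le (L/\pi)\|v_x\|_2$ for $v\in H^1(0,L)$ with $v(0)=v(L)=0$.
\end{itemize}

\section{The Control Problem}\label{sec:problem}

Let $\xi$ be the position error of the tank, $w$ its velocity and $-f$ its acceleration. The tank has length $L>0$ and walls of height $H_{\max}$. The liquid has level $h>0$ and velocity $v$ relative to the tank. The constants $g,\mu,\sigma>0$ measure gravity, viscosity and surface tension. For $t>0$ and $0<x<L$, the model of \cite{KVK} is
\begin{gather}
\dot\xi=w,\qquad \dot w=-f, \label{tank}\\
h_t+(hv)_x=0, \label{mass}\\
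(hv)_t+\Big(hv^2+\frac g2h^2\Big)_x-\sigma h\left(\frac{h_{xx}}{(1+h_x^2)^{3/2}}\right)_x=\mu(hv_x)_x+hf. \label{mom}
\end{gather}
For all $t\ge0$ we require
\begin{equation}\label{bc}
v=h_x=0\ \text{ at } x=0 \text{ and } x=L,\qquad \int_0^Lh\,dx=m,
\end{equation}
where $m>0$ is fixed and the rest level $h^*:=m/L$ is below $H_{\max}$.

As in \cite{KVK}, a \emph{classical solution} with input $f\in C^0(\mathbb{R}_+)$ is a solution of \eqref{tank}--\eqref{bc} with $\xi\in C^2(\mathbb{R}_+)$, $w\in C^1(\mathbb{R}_+)$, $h>0$,
\begin{align*}
h&\in C^1(\mathbb{R}_+\times[0,L])\cap C^3((0,\infty)\times(0,L)),\\
v&\in C^0(\mathbb{R}_+\times[0,L])\cap C^1((0,\infty)\times[0,L]),
\end{align*}
and $v[t]\in C^2((0,L))$ for $t>0$. The aim is to steer $(\xi,w,h,v)$ to $(0,0,h^*,0)$ by feedback while keeping $h<H_{\max}$.

\section{The Feedback Law}\label{sec:law}

\subsection{The Control Lyapunov Functional}

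Let $S$ consist of all $(\xi,w,h,v)\in\mathbb{R}^2\times H^1(0,L)\times C^0([0,L])$ with $h>0$ on $[0,L]$, $\int_0^Lh\,dx=m$ and $v(0)=v(L)=0$. The capillary energy density
\[
\psi(s):=\sigma\big(\sqrt{1+s^2}-1\big)
\]
is smooth and even, with $0\le\psi(s)\le\sigma s^2/2$ and $\psi''(s)=\sigma(1+s^2)^{-3/2}>0$. Given $k,q,\delta>0$, put
\[
z:=w+k\xi,\qquad u:=v+\mu\frac{h_x}{h},\qquad j:=h(\delta v+u)=(1+\delta)hv+\mu h_x .
\]
Here $u$ is the effective velocity. With the kinetic and potential densities
\[
K:=\frac h2\,(\delta v^2+u^2),\qquad \Pi:=(1+\delta)\Big(\frac g2(h-h^*)^2+\psi(h_x)\Big),
\]
the CLF of \cite{KVK} is
\begin{equation}\label{V}
V(\xi,w,h,v):=\int_0^L(K+\Pi)\,dx+\frac q2\,(k^2\xi^2+z^2).
\end{equation}
The integral is written there as $\delta E+W$.

To express how $V$ confines the level, define for $y\ge0$
\begin{align*}
\Phi_1(y)&:=\mu\sqrt{\delta g}\int_{h^*}^y\frac{s-h^*}{\sqrt s}\,ds, &
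\Phi_2(y)&:=\frac{\delta\mu^2(y-h^*)^2}{2m(1+\delta)},\\
\Phi_3(y)&:=(1+\delta)L\,\psi\Big(\frac{y-h^*}{L}\Big), &
\Phi(y)&:=\max_{i=1,2,3}\Phi_i(y).
\end{align*}
These functions are continuous and vanish at $h^*$. They decrease strictly on $[0,h^*]$ and increase strictly on $[h^*,\infty)$. The next lemma is a compact form of Lemma 1 of \cite{KVK}.

\begin{lemma}\label{lem:level}
If $(\xi,w,h,v)\in S$, then $\Phi(h(x))\le V(\xi,w,h,v)$ for all $x\in[0,L]$.
\end{lemma}

\subsection{The state space}

The state space $X$ is the part of $S$ on which $\max h<H_{\max}$. Distances in it are measured by
\[
\|(\xi,w,h,v)\|_X:=\big(\xi^2+w^2+\|h\|_2^2+\|h_x\|_2^2+\|v\|_2^2\big)^{1/2}.
\]
Let $X_V(r)$ be the set of points of $S$ at which $V\le r$, and let
\begin{equation}\label{R}
R:=\min\big(\Phi(0),\Phi(H_{\max})\big).
\end{equation}
For $r\in[0,R)$, let $Q_1(r)$ be the unique $y\in(0,h^*]$ with $\Phi(y)=r$. For such $r$, Lemma \ref{lem:level} shows that every state in $X_V(r)$ satisfies
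\begin{equation}\label{level}
0<Q_1(r)\le h(x)<H_{\max}\quad\text{for all } x\in[0,L].
\end{equation}
In particular, $X_V(r)\subseteq X$.

\medskip
\noindent\textbf{Remark 1.} These are exactly the $R$ and $Q_1(r)$ of \cite{KVK}. In the notation of that paper, and with $A:=\frac23\mu\sqrt{\delta gh^*}$, the threshold is the smaller of
\[
A(H_{\max}-h^*)\max(\Gamma_1,\Gamma_2,\Gamma_3)\quad\text{and}\quad Ah^*\max(2,\Delta_1,\Delta_2).
\]
Multiplying out gives
\[
A(H_{\max}-h^*)\Gamma_i=\Phi_i(H_{\max}),\qquad Ah^*(2,\Delta_1,\Delta_2)=(\Phi_1(0),\Phi_2(0),\Phi_3(0)).
\]
For $y\in[0,h^*]$, the three inequalities $\Phi_i(y)\le r$ are equivalent to $y\ge G^{-1}(-cr)$, $y\ge N_1(r)$ and $y\ge N_2(r)$, respectively. The largest of these lower bounds is the definition of $Q_1(r)$ in \cite{KVK}.

\subsection{Stabilization result}

\begin{theorem}[Karafyllis, Vokos and Krstic \cite{KVK}]\label{thm}
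Let $\omega,k,q,\delta>0$ and $r\in[0,R)$ satisfy $k<q\theta(r)$, where
\begin{equation}\label{theta}
\theta(r):=\frac{\omega g\mu\delta\pi^2Q_1(r)}{g\mu\delta\pi^2Q_1(r)+2\omega L\big(mgLH_{\max}(1+\delta)^2+2\mu^2\delta\pi^2Q_1(r)\big)} .
\end{equation}
Then there are constants $M,\lambda>0$ for which the following holds.

\medskip
\noindent{\normalfont\textbf{(P)}} If a classical solution of \eqref{tank}--\eqref{bc} starts in $X_V(r)$ and obeys, for $t>0$, the feedback law
\begin{equation}\label{law}
f=-\omega\Big((1+\delta)\int_0^Lhv\,dx+\mu\big(h(t,L)-h(t,0)\big)-q(w+k\xi)\Big),
\end{equation}
then for all $t\ge0$ it lies in $X_V(r)$ and satisfies
\begin{equation}\label{decay}
\|(\xi(t),w(t),h[t]-h^*,v[t])\|_X\le Me^{-\lambda t}\,\|(\xi(0),w(0),h[0]-h^*,v[0])\|_X .
\end{equation}
\end{theorem}

\noindent\textbf{Remarks on Theorem \ref{thm}.}

\noindent 1) By \eqref{level}, the solutions in (P) never spill. The law \eqref{law} does not involve $\sigma$.

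\noindent 2) The proof needs only a number $a\in(0,Q_1(r))$ with $k\rho(a)<q$, where $\rho$ is defined in \eqref{rho} below. Since $\rho$ is continuous, the hypothesis $k<q\theta(r)$ can be weakened to $k\rho(Q_1(r))<q$. For $\delta=1$, this has the same form as the restriction found in \cite{KK} without surface tension.

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma \ref{lem:level}]
The function $h$ takes its mean value $h^*$ at some point. Hence, for every $x$,
\begin{equation}\label{osc}
|h(x)-h^*|\le\|h_x\|_1,\qquad \Phi_1(h(x))\le\|(\Phi_1(h))_x\|_1 .
\end{equation}
Completing the square gives $2(1+\delta)hK=j^2+\delta\mu^2h_x^2$, so
\[
V\ge\int_0^L\Big(\frac{\delta\mu^2}{2(1+\delta)}\frac{h_x^2}{h}+\frac{(1+\delta)g}{2}(h-h^*)^2+(1+\delta)\psi(h_x)\Big)dx .
\]
The first two terms of the integrand add up to at least
\[
\mu\sqrt{\delta g}\,\frac{|h-h^*|\,|h_x|}{\sqrt h}=|(\Phi_1(h))_x|,
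\]
which proves $\Phi_1(h(x))\le V$. The Cauchy--Schwarz and Jensen inequalities give
\[
\|h_x\|_1^2\le m\int_0^L\frac{h_x^2}{h}\,dx,\qquad L\,\psi\Big(\frac{\|h_x\|_1}{L}\Big)\le\int_0^L\psi(h_x)\,dx .
\]
By \eqref{osc}, these imply $\Phi_2(h(x))\le V$ and $\Phi_3(h(x))\le V$, respectively.
\end{proof}

The theorem needs one more lemma. Along a classical solution we write $V(t)$ for the value of \eqref{V}. It is continuous on $\mathbb{R}_+$, because $h$, $h_x$ and $v$ are continuous on $\mathbb{R}_+\times[0,L]$.

\begin{lemma}\label{lem:balance}
Along every classical solution of \eqref{tank}--\eqref{bc}, the function $V(t)$ is of class $C^1$ for $t>0$, and
\begin{equation}\label{dV}
\dot V\le f\Big(\int_0^Lj\,dx-qz\Big)-\mu\int_0^L(gh_x^2+\delta hv_x^2)\,dx+qkz^2-qk^3\xi^2 .
\end{equation}
\end{lemma}

\begin{proof}
We first work in the open strip $t>0$, $0<x<L$. There $v_x=-(h_t+vh_x)/h$ is of class $C^1$, so all the derivatives below exist and are continuous. Introduce the material derivative and the pressure,
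\[
D:=\partial_t+v\partial_x,\qquad p:=g(h-h^*)-\psi''(h_x)h_{xx}.
\]
Equation \eqref{mass} says that $D\ln h=-v_x$. Differentiating in $x$ gives $D(h_x/h)=-(hv_x)_x/h$. Therefore \eqref{mass} and \eqref{mom} yield
\begin{equation}\label{system}
Dv=f-p_x+\frac{\mu}{h}(hv_x)_x,\qquad Du=f-p_x,\qquad (1+\delta)h_t=\mu h_{xx}-j_x .
\end{equation}
By the chain rule, \eqref{mass} and \eqref{system},
\begin{align*}
K_t+(vK)_x&=h(\delta v\,Dv+u\,Du)=jf-jp_x+\mu\delta v(hv_x)_x,\\
\Pi_t-(1+\delta)\big(\psi'(h_x)h_t\big)_x&=(1+\delta)p\,h_t=\mu p\,h_{xx}-p\,j_x .
\end{align*}
Adding the two lines, we obtain the local balance
\begin{equation}\label{local}
(K+\Pi)_t+F_x=jf-\mu\big(gh_x^2+\delta hv_x^2+\psi''(h_x)h_{xx}^2\big),
\end{equation}
where
\[
F:=v\,(K-\mu\delta hv_x)+jp-(1+\delta)\psi'(h_x)h_t-\mu g(h-h^*)h_x .
\]

We turn to the walls. The first equation in \eqref{system} can be written as
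\[
(p-\mu v_x)_x=f-Dv+\mu h_xv_x/h,
\]
and the right side is continuous on $(0,\infty)\times[0,L]$. Integration from $x=L/2$ shows that $p$ extends continuously to this set. So does $h_{xx}$, because $\psi''>0$. Thus $F$ and the right side of \eqref{local} are continuous up to the walls. There $F=0$, since $v$, $h_x$, $j$ and $\psi'(h_x)$ vanish.

Integrate \eqref{local} over $[t_1,t_2]\times[\varepsilon,L-\varepsilon]$, with $t_1>0$, and let $\varepsilon\to0$. It follows that $\int_0^L(K+\Pi)\,dx$ is of class $C^1$ for $t>0$, and that its derivative is the integral of the right side of \eqref{local}. Finally, \eqref{tank} and $w=z-k\xi$ give
\[
\frac{d}{dt}\,\frac q2(k^2\xi^2+z^2)=-qzf+qk(z+k\xi)w=-qzf+qkz^2-qk^3\xi^2 .
\]
Adding this and discarding the term $-\mu\psi''(h_x)h_{xx}^2\le0$ proves \eqref{dV}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
For $a>0$ let
\begin{equation}\label{rho}
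\rho(a):=\frac1\omega+\frac{\mu L}{g}+\frac{(1+\delta)^2mH_{\max}L^2}{\pi^2\mu\delta a}.
\end{equation}
Fix $a:=Q_1(r)/2$ and write $\rho=\rho(a)$. Formula \eqref{theta} says that $1/\theta(r)=\rho+3\mu L/g$, so $k\rho<q$. Take a solution as in (P), and let $N(t)$ be the left side of \eqref{decay}. The constants $c_1,c_2,c_3>0$ below do not depend on the solution or on time.

\smallskip
\noindent\emph{Step 1: decay while the level stays in a fixed interval.} Consider any time at which
\begin{equation}\label{band}
a\le h(t,x)\le H_{\max}\quad\text{for all }x\in[0,L].
\end{equation}
The density $K$ is a positive definite quadratic form in $(v,h_x)$, with coefficients that depend continuously on $h$ in the compact interval $[a,H_{\max}]$. The form $k^2\xi^2+z^2$ is positive definite in $(\xi,w)$, and $0\le\psi(h_x)\le\sigma h_x^2/2$. Hence
\begin{equation}\label{equiv}
c_1N^2\le V\le c_2N^2 .
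\end{equation}

Suppose also that $t>0$. The feedback law \eqref{law} reads $qz=f/\omega+\int_0^Lj\,dx$. So Lemma \ref{lem:balance} gives
\[
\dot V\le-B+qkz^2-qk^3\xi^2,\qquad B:=\frac{f^2}{\omega}+\mu g\|h_x\|_2^2+\mu\delta a\|v_x\|_2^2 .
\]
The same form of the law bounds $z$. By $\|h\|_2^2\le mH_{\max}$ and the Wirtinger and Cauchy--Schwarz inequalities,
\begin{equation}\label{key}
q|z|\le\frac{|f|}{\omega}+\mu\sqrt L\,\|h_x\|_2+(1+\delta)\sqrt{mH_{\max}}\,\frac L\pi\,\|v_x\|_2\le\sqrt{\rho B}.
\end{equation}
Consequently
\[
\dot V\le-\Big(1-\frac{k\rho}{q}\Big)B-qk^3\xi^2 .
\]
Each term of $N^2$ is at most a constant times $B+\xi^2$. Indeed, $|w|\le\sqrt{\rho B}/q+k|\xi|$ by \eqref{key}, $\|h-h^*\|_2\le L\|h_x\|_2$ by \eqref{osc}, and $\|v\|_2\le(L/\pi)\|v_x\|_2$. Since $k\rho<q$, we conclude that
\begin{equation}\label{ode}
\dot V\le-c_3N^2\le-2\lambda V,\qquad \lambda:=\frac{c_3}{2c_2}.
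\end{equation}

\smallskip
\noindent\emph{Step 2: the level never leaves the interval.} By \eqref{level}, condition \eqref{band} holds at $t=0$. Let $T$ be the supremum of the times $\tau\ge0$ such that it holds on $[0,\tau]$, and suppose that $T<\infty$. Then \eqref{ode} and the continuity of $V$ give $V(T)\le V(0)\le r$. By \eqref{level}, both inequalities in \eqref{band} are strict at time $T$. Since $h$ is continuous and $[0,L]$ is compact, they persist beyond $T$, a contradiction.

Thus \eqref{equiv} holds for all $t\ge0$ and \eqref{ode} for all $t>0$. It follows that $V(t)\le e^{-2\lambda t}V(0)\le r$. The solution therefore stays in $X_V(r)$, and \eqref{equiv} gives \eqref{decay} with $M:=\sqrt{c_2/c_1}$.
\end{proof}

\section{Concluding Remarks}\label{sec:end}

The proof shows why surface tension does no harm. The last equation in \eqref{system} is a heat equation for the level, and diffusion with Neumann conditions decreases the integral of a convex function of the slope. We used only that $\psi$ is smooth and even, with $\psi''>0$ and $0\le\psi(s)\le\sigma s^2/2$. The argument therefore also covers the model with capillary term $\sigma hh_{xxx}$, provided that $V$ and $\Phi_3$ are defined with $\psi(s)=\sigma s^2/2$.

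The gain restriction is an instance of the classical principle that an excess of passivity can compensate for a shortage \cite{SJK}. The tank adds at most $qkz^2$ to $\dot V$, while by \eqref{key} the controller and the liquid together dissipate at least $q^2z^2/\rho$.

Like the original theorem, the result applies to classical solutions that are assumed to exist. We have not addressed their existence, wall friction, or contact angles other than $\pi/2$.

\end{document}
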